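\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Worst-case Langevin rates in fixed dimension]{Worst-case convergence
rates of underdamped Langevin dynamics with semiconvex potentials in each fixed
dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U$ be a confining $C^2$ potential on $\RR^d$ such that
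$\nabla^2U\ge-K\,\Id$ and $e^{-U}$ satisfies a Poincar\'e inequality with
constant $m$. The underdamped Langevin dynamics with friction $\gamma$ is known
to converge in $L^2$ at a rate at least of order
$m\gamma/(\gamma+\sqrt m+\sqrt K)^2$. We find the worst rate over this class,
up to absolute constants, for all $d$, $m$, $K$ and $\gamma$. For every $d\ge2$
the known order is attained, at all frictions simultaneously, by an explicit
potential. For $d\ge7$ this remains true under the additional bound
$\nabla^2U\le(m+K)\,\Id$. For $d=1$ the known bound is not sharp: when
$K\ge2m$, the worst rate is of order
\[
 \min\Bigl\{\frac{\gamma m}{K}\log\frac Km,\ \frac m{\sqrt K},\
 \frac m\gamma\Bigr\}.
\]
It is asymptotically equal to the first entry, with constant one, as
$K/m\to\infty$ and $\gamma\log(K/m)/\sqrt K\to0$. The improved estimate comes
from a modified $L^2$ functional whose corrector is built from the action
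distance to the turning points of the Hamiltonian flow.
\end{abstract}

\maketitle

\section{Introduction}

The underdamped Langevin dynamics with potential $U$ and friction $\gamma>0$ is
the diffusion
\begin{equation}\label{eq:sde}
 \mathrm dX_t=V_t\ud t,\qquad
 \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t
\end{equation}
on $\RR^d\times\RR^d$, where $B_t$ is a standard Brownian motion. Write
$H(x,v)=U(x)+|v|^2/2$. The process preserves the probability measure
$\mu=\mu_x\otimes\kappa\propto e^{-H}$, where $\mu_x\propto e^{-U}$ and $\kappa$
is the standard Gaussian. Its generator is
\[
 \mc L=\mc L_a+\gamma\mc L_s,\qquad
 \mc L_a=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad
 \mc L_s=\Delta_v-v\cdot\nabla_v .
\]

For $m>0$ and $K\ge0$, let $\mc U_d(m,K)$ be the class of $U\in C^2(\RR^d)$ that
tend to infinity at infinity, have $e^{-U}\in L^1(\RR^d)$, and satisfy
\begin{equation}\label{eq:class}
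 \nabla^2U\ge-K\,\Id,\qquad
 \Var_{\mu_x}(h)\le\frac1m\int|\nabla h|^2\ud\mu_x
 \quad\text{for all }h\in H^1(\mu_x).
\end{equation}
For such $U$, the closure of $(\mc L,C_c^\infty(\RR^{2d}))$ in $L^2(\mu)$
generates the transition semigroup $\mc P_t$ of \eqref{eq:sde}; see
\cite[Theorem~3.5]{GS}. We write $\norm{\mc P_t}$ for its operator norm on the
space $L^2_0(\mu)$ of mean-zero functions. Fan, Li and Lu
\cite[Theorem~1, with $\alpha=0$]{FLL} proved an explicit estimate which implies
\begin{equation}\label{eq:FLL}
 \norm{\mc P_t}\le2\exp\Bigl(-\frac{m\gamma\,t}{6(\gamma+\sqrt m+\sqrt K)^2}\Bigr),
 \qquad U\in\mc U_d(m,K),\quad\gamma>0,\quad t\ge0 .
\end{equation}

Quadratic potentials show that the exponent has the right order when $K=O(m)$.
They give no information on its dependence on $K$ when $K\gg m$, which is the
typical situation for a multimodal measure. There \eqref{eq:FLL} guarantees only
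a rate of order $\gamma m/K$ at low friction. We ask how much this can be
improved when the dimension is fixed. Define the asymptotic rate and its worst
case by
\[
 \lambda(U,\gamma):=-\lim_{t\to\infty}\frac1t\log\norm{\mc P_t},\qquad
 \lambda_d(m,K,\gamma):=\inf_{U\in\mc U_d(m,K)}\lambda(U,\gamma).
\]
The answer is expressed by
\begin{equation}\label{eq:R}
 R_d(m,K,\gamma):=\frac{m}{\gamma+\sqrt{m+K}+\dfrac{m+K}{\gamma\,\ell_d}},
 \qquad
 \ell_d:=\begin{cases}\log(e+K/m),&d=1,\\ 1,&d\ge2.\end{cases}
\end{equation}
For $d\ge2$, $R_d$ is comparable to the rate in \eqref{eq:FLL}. Our first result
provides potentials that converge no faster than $R_d$.

\begin{theorem}\label{thm:slow}
There is an absolute constant $C$ with the following property. For every
$d\ge1$, $m>0$ and $K\ge0$ there is $U\in\mc U_d(m,K)$ such that
\[
 \lambda(U,\gamma)\le C\,R_d(m,K,\gamma)\qquad\text{for all }\gamma>0 .
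\]
If $d\ge7$, then $U$ can be chosen to satisfy also $\nabla^2U\le(m+K)\,\Id$.
\end{theorem}

Thus the order of the rate in \eqref{eq:FLL} cannot be improved even in the
plane. The potential does not depend on $\gamma$, so adapting the friction to
the potential does not help. The theorem bounds the asymptotic rate, so a larger
prefactor does not help either. On the line, in contrast, the logarithm in
\eqref{eq:R} is gained by every potential in the class.

\begin{theorem}\label{thm:line}
There is an absolute constant $c>0$ such that, for all $m>0$, $K\ge0$,
$\gamma>0$ and $U\in\mc U_1(m,K)$,
\[
 \norm{\mc P_t}\le2\exp\bigl(-c\,R_1(m,K,\gamma)\,t\bigr),\qquad t\ge0 .
\]
\end{theorem}

The two theorems and \eqref{eq:FLL} determine the order of the worst rate. In
dimension one their proofs also give its leading constant at low friction.

\begin{coro}[Worst-case rate]\label{cor:worst}
There are absolute constants $c,C>0$ such that
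\begin{equation}\label{eq:order}
 c\,R_d(m,K,\gamma)\le\lambda_d(m,K,\gamma)\le C\,R_d(m,K,\gamma)
\end{equation}
for all $d\ge1$, $m>0$, $K\ge0$ and $\gamma>0$. Moreover,
\begin{equation}\label{eq:sharp}
 \lambda_1(m,K,\gamma)=(1+o(1))\,\frac{\gamma m}K\log\frac Km
 \qquad\text{as }\ \frac Km\to\infty\ \text{ and }\
 \frac{\gamma}{\sqrt K}\log\frac Km\to0 .
\end{equation}
\end{coro}

In every dimension, the best rate that can be guaranteed by a choice of friction
is therefore of order $m/\sqrt{m+K}$. For $d\ge2$ this requires
$\gamma\asymp\sqrt{m+K}$. For $d=1$ it holds throughout the window
\[
 \frac{\sqrt{m+K}}{\log(e+K/m)}\le\gamma\le\sqrt{m+K}.
\]

The Hessian of our planar example is unbounded above, as the hypotheses of
\cite{FLL} permit. The seven-dimensional example shows that the slowdown also
occurs for Lipschitz forces. We do not determine the worst low-friction rate
under a two-sided Hessian bound for $2\le d\le6$, nor sharp constants outside
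the regime \eqref{eq:sharp}.

\subsection*{Related work}
A rate of the order in \eqref{eq:FLL} was first obtained by Cao--Lu--Wang
\cite{CLW}, under additional growth and compactness assumptions, from a
space--time Poincar\'e inequality. The proof in \cite{FLL} uses the modified
$L^2$ method of Dolbeault--Mouhot--Schmeiser \cite{DMS}, and its unshifted
corrector is the starting point for ours. Eberle--L\"orler \cite{EL1} showed
that a second-order lift gives at most a square-root speed-up. In \cite{EL2}
they bound relaxation times from both sides by singular value gaps. For
\eqref{eq:sde} they recover the estimate of \cite{CLW} with better constants,
and their two bounds match in order for convex potentials. Rates of order
$\sqrt m$, or its log-Sobolev analogue, have also been proved for convex
potentials in relative entropy \cite{Lu} and with specular reflection
\cite{DFZ}. We are not aware of an earlier determination of the dependence on
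$K$ in fixed dimension.

The three regimes of $R_1$ are those of the turnover predicted by Kramers
\cite{Kra} and Mel'nikov--Meshkov \cite{MM} for escape over a single barrier.
The role of the action at low friction is their idea, and our one-dimensional
example is a version of their model. Rigorous results include low-temperature
asymptotics at fixed friction \cite{HHS,BLM,LRS} and low-friction asymptotics in
a fixed periodic potential \cite{HP}. Theorem~\ref{thm:line} is uniform over all
potentials satisfying \eqref{eq:class}, with no assumption on the number or
shape of the wells. By \eqref{eq:sharp} and its proof, a single parabolic
barrier is asymptotically the worst of them at low friction.

To pass from test functions to asymptotic rates we use velocity reversal. The
spectral consequences of this symmetry were studied by
H\'erau--Hitrik--Sj\"ostrand \cite{HHS}. Our test-function bound is in the spirit
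of the nonreversible Dirichlet principle of Gaudilli\`ere--Landim \cite{GL}.

\section{Conserved quantities and an action corrector}\label{sec:method}

Norms and inner products without subscripts are those of $L^2(\mu)$, and
functions of $x$ are regarded as functions of $(x,v)$. The letters $c,C$ denote
positive absolute constants, and $C_\delta$ denotes a constant depending only on
$\delta$. Their values may change from line to line. Let $\Pi_v$ be the average
in $v$ against $\kappa$. The Gaussian Poincar\'e inequality and integration by
parts give
\begin{equation}\label{eq:gauss}
 \norm{(1-\Pi_v)f}^2\le\norm{\nabla_vf}^2=-\gamma^{-1}\ip{\mc Lf}{f},
\end{equation}
first on $C_c^\infty$ and then on $D(\mc L)$ by closure.

Replacing $U$ by $U(s\,\cdot)$ and $\gamma$ by $s\gamma$ changes $(m,K)$ to
$(s^2m,s^2K)$. It multiplies $R_d$ by $s$ and, up to a unitary change of
variables, also multiplies $\mc L$ by $s$. When $K>0$ we may therefore give $K$
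any convenient value.

\subsection*{Slow modes}
A function $f$ that is conserved by the Hamiltonian flow relaxes only through
the friction, at a rate of about $\gamma\norm{\nabla_vf}^2/\norm f^2$.
Lemma~\ref{lem:test} below makes this precise. In a symmetric double well one can
take $f$ to be the sign of the well times a cutoff at the saddle energy. Then
$\norm{\nabla_vf}^2$ is governed by the Lebesgue volume of the part of phase
space below the saddle. On the line, if $U''\ge-1$, a well of depth $N$ has width
at least of order $\sqrt N$, so this volume is at least of order $N$. This is the
source of the logarithm.

In the plane, a semiconvex well can narrow so quickly that the volume stays
bounded however deep the well is. Write $x=(z,y)$ with $z\in\RR$, and put
$\jb y=\sqrt{1+|y|^2}$ and $\rho=\jb z$. For $0<\varepsilon\le1$, our examples are
\begin{align}
 U&=W-3\log\rho+\varepsilon^2z^2,&
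 W&=\sqrt{1+\rho^3y^2}+\rho y^2+y^4,& y&\in\RR,\label{eq:U2}\\
 U&=W+\tfrac72\log\rho+\varepsilon^2z^2,&
 W&=\bigl\langle\jb y-\rho\bigr\rangle,& y&\in\RR^6.\label{eq:U7}
\end{align}
The first consists of two narrowing funnels. The second concentrates near a
double cone. There the angular momentum in $y$ keeps most trajectories away from
the vertex.

\subsection*{The corrector on the line}
Let $U\in\mc U_1(m,1)$, normalized so that $\int e^{-U}\ud x=1$. Put
$\partial_x^*=-\partial_x+U'$ and $\partial_v^*=-\partial_v+v$. The overdamped
generator $\mc L_{\mathrm o}=-\partial_x^*\partial_x$ is essentially self-adjoint
on $C_c^\infty(\RR)$ and has spectral gap at least $m$; see
\cite[Section~2]{FLL}. For $g\in L^2_0(\mu_x)$ set
\begin{equation}\label{eq:j}
 j_g:=\partial_x(-\mc L_{\mathrm o})^{-1}g,\qquad\text{so that}\qquad
 \partial_x^*j_g=g,\qquad\norm{j_g}^2\le m^{-1}\norm g^2 .
\end{equation}
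We use the functional
\begin{equation}\label{eq:lyap}
 \mathsf L(f):=\tfrac12\norm f^2-\varepsilon\ip{\mc Bf}{f},\qquad
 \mc Bf:=j_{\Pi_vf}(x)\,\psi(x,v),\qquad f\in L^2_0(\mu),
\end{equation}
where $\psi$ is odd in $v$ and $\int v\psi\ud\kappa=1$. The functional of
\cite{FLL} with zero shift is the case $\psi=v$. The profile $\psi$ specifies
which velocities carry the current $j_g$. With $\psi=v$ the current moves at
thermal speed, so its energy has to follow the potential. We instead let it keep
its energy after leaving a barrier, and release that energy gradually over an
action $N$.

Fix $0<\delta\le1/2$ and $N\ge\delta^{-2}$. For $E>U(x)$ define
\[
 p(x,E):=\sqrt{2(E-U(x)+\delta)},\qquad
 \omega(x,E):=\max\{p(x,E),|U'(x)|\},
\]
and put $\omega=0$ for $E\le U(x)$. Let
\[
 \sigma(x,E):=\inf\Bigl\{\Bigl|\int_x^y\omega(z,E)\ud z\Bigr|:U(y)\ge E\Bigr\},
 \qquad S_0:=\Bigl(1-\frac\sigma N\Bigr)_+,\qquad\Gamma:=\{0<\sigma<N\}.
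\]
Thus $\sigma$ is the action distance to the nearest turning point at energy $E$,
regularized by $\delta$ and enlarged on steep slopes. It vanishes exactly when
$E\le U(x)$. Since $\omega\ge|U'|$ on $\{U<E\}$, we have $\sigma\ge E-U$. Also
$S_0$ is locally Lipschitz in $x$, locally uniformly in $E$, and
\begin{equation}\label{eq:S0}
 0<E-U(x)<N\ \text{ on }\Gamma,\qquad
 |\partial_xS_0|\le N^{-1}\omega\,\mathbf 1_\Gamma\ \text{ a.e.}
\end{equation}
Choose a probability density $\eta\in C_c^\infty((\delta,2\delta))$ depending
only on $\delta$, and let
\[
 S(x,E):=\int S_0(x,E-s)\,\eta(s)\ud s .
\]
Then $S=1$ for $E\le U(x)+\delta$ and $S=0$ for $E\ge U(x)+N+1$. One may think
of $S(x,E)$ as the fraction of the current at $x$ carried by energies above $E$.
Finally, set
\begin{equation}\label{eq:psi}
 \psi:=-\sqrt{\tfrac\pi2}\,\sgn(v)\,e^{v^2/2}(\partial_ES)(x,H),\qquad
 \zeta:=\sqrt{\tfrac\pi2}\,\sgn(v)\,e^{v^2/2}(\partial_xS)(x,H).
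\end{equation}
Both functions vanish unless $\delta\le v^2/2\le N+1$. The function $\psi$ is
locally Lipschitz, and $\zeta$ is locally bounded and smooth in $v$ for almost
every $x$. The main error terms will be controlled by the single weight
\begin{equation}\label{eq:w}
 w(x):=\int_{U(x)}^\infty e^{E-U(x)}\,\frac{\omega(x,E)^2}{p(x,E)}\,
 \mathbf 1_\Gamma(x,E)\ud E .
\end{equation}

\section{Proof of Theorem~\ref{thm:slow}}\label{sec:slow}

\subsection*{From test functions to decay rates}
For a nonnormal semigroup, slow initial decay need not imply a small asymptotic
rate. Velocity reversal supplies this implication here. The next two lemmas hold
for any $U\in\mc U_d(m,K)$.

\begin{lemma}\label{lem:pref}
If $0<\lambda<\min\{\lambda(U,\gamma),\gamma/2\}$, then
$\norm{\mc P_t}\le(1-2\lambda/\gamma)^{-1}e^{-\lambda t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The number $A:=\sup_{t\ge0}e^{\lambda t}\norm{\mc P_t}$ is finite and at least
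one. Let $\mc Vf(x,v)=f(x,-v)$. The operators $\mc V\mc L\mc V$ and $\mc L^*$
agree on $C_c^\infty$, which is a core for the first. Both generate contraction
semigroups, so they are equal and $\mc P_t^*=\mc V\mc P_t\mc V$.

Take $f\in D(\mc L)\cap L^2_0(\mu)$ with $\norm f=1$ and put $f_t=\mc P_tf$. Then
\[
 \ip{\mc Vf_t}{f_t}=\ip{\mc Vf}{\mc P_{2t}f}\le Ae^{-2\lambda t}.
\]
The odd part of $f_t$ in $v$ has squared norm
$\frac12(\norm{f_t}^2-\ip{\mc Vf_t}{f_t})$, which is at most
$\norm{(1-\Pi_v)f_t}^2$. Hence \eqref{eq:gauss} gives
\[
 \frac{\mathrm d}{\mathrm dt}\norm{f_t}^2
 \le-\gamma\norm{f_t}^2+\gamma Ae^{-2\lambda t}.
\]
Integrating, we get $\norm{f_t}^2\le A(1-2\lambda/\gamma)^{-1}e^{-2\lambda t}$.
The supremum over $f$ and $t$ yields $A^2\le A(1-2\lambda/\gamma)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $f\in C^1(\RR^{2d})\cap L^2_0(\mu)$ be nonzero. Suppose that either
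\begin{enumerate}
\item[(a)] $\mc L_af=0$ pointwise, and $Q:=\gamma\norm{\nabla_vf}^2/\norm f^2$; or
\item[(b)] $f$ is independent of $v$, and
$Q:=\norm{\nabla_xf}^2/(\gamma\norm f^2)$.
\end{enumerate}
If $Q<\gamma/8$, then $\lambda(U,\gamma)\le Q(1+8Q/\gamma)\le2Q$.
\end{lemma}

\begin{proof}
Normalize $\norm f=1$. Put $\xi=\gamma\nabla_vf$ in case (a) and $\xi=\nabla_xf$
in case (b), so that $\norm\xi^2=\gamma Q$. Integration by parts gives
$\ip{-\mc Lu}{f}=\ip{\nabla_vu}{\xi}$ for $u\in C_c^\infty$. By \eqref{eq:gauss}
this extends to $u\in D(\mc L)$.

Let $\lambda$ be as in Lemma~\ref{lem:pref} and take
$u=\int_0^\infty\mc P_tf\ud t$, so that $-\mc Lu=f$. Then
\[
 1=\ip{\nabla_vu}{\xi}^2\le\gamma Q\norm{\nabla_vu}^2=Q\ip uf
 \le\frac{Q}{\lambda(1-2\lambda/\gamma)} .
\]
So $\lambda(1-2\lambda/\gamma)\le Q$ for all
$0<\lambda<\min\{\lambda(U,\gamma),\gamma/2\}$. This inequality fails immediately
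to the right of $\lambda_-:=2Q/(1+\sqrt{1-8Q/\gamma})<\gamma/4$. Therefore
$\lambda(U,\gamma)\le\lambda_-\le Q(1+8Q/\gamma)$.
\end{proof}

In the rest of this section $Z=\int e^{-U}\ud x$, and $\chi$ is a fixed smooth,
odd, nondecreasing function on $\RR$ that equals $1$ on $[1,\infty)$.

\subsection*{The examples in dimensions two and seven}

\begin{lemma}\label{lem:class}
There are absolute constants $c_0\in(0,1]$ and $K_0\ge8$ such that, for
$0<\varepsilon\le1$, the potentials \eqref{eq:U2} and \eqref{eq:U7} belong to
$\mc U_d(c_0\varepsilon^{5/2},K_0)$, with $d=2$ and $d=7$ respectively. The
second also satisfies $\nabla^2U\le K_0\,\Id$. In both cases, with absolute
implied constants,
\begin{equation}\label{eq:marg}
 \int e^{-U(z,y)}\ud y\asymp\varphi(z):=\rho^{3/2}e^{-\varepsilon^2z^2},
 \qquad Z\asymp\varepsilon^{-5/2}.
\end{equation}
\end{lemma}

\begin{proof}
Both potentials are smooth and tend to infinity.

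\emph{Hessian bounds.} In \eqref{eq:U7}, $W$ is a composition of functions with
bounded first and second derivatives. So $\nabla^2U$ is bounded uniformly in
$\varepsilon$.

In \eqref{eq:U2}, convexity of $\rho$ and $\rho^{3/2}$ gives $W_{zz}\ge0$, and
$W_{yy}\ge2\rho+12y^2$. Moreover
\[
 \bigl|\partial_a\partial_y\sqrt{1+a^2y^2}\bigr|
 =\frac{|ay|\,(2+a^2y^2)}{(1+a^2y^2)^{3/2}}\le2 .
\]
Taking $a=\rho^{3/2}$ gives $|W_{zy}|\le3\rho^{1/2}+2|y|$. By Cauchy--Schwarz,
$W_{zy}^2\le(\frac92+\frac13)W_{yy}\le5W_{yy}$. Thus
$\nabla^2W+\operatorname{diag}(5,0)\ge0$. Since $(\log\rho)''\le1$, we obtain
$\nabla^2U\ge-8\,\Id$.

\emph{The marginal in $z$.} In \eqref{eq:U2} we have $W\ge\rho^{3/2}|y|$
everywhere and $W\le4$ for $|y|\le\rho^{-3/2}$. Hence
$\int e^{-W}\ud y\asymp\rho^{-3/2}$. In \eqref{eq:U7}, $W$ differs from
$\bigl||y|-\rho\bigr|$ by at most $2$. Hence
$\int e^{-W}\ud y\asymp\int_0^\infty s^5e^{-|s-\rho|}\ud s\asymp\rho^5$. This
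proves \eqref{eq:marg}.

Write $C_P$ for the best constant in $\Var h\le C_P\,\EE|\nabla h|^2$. It changes
by at most a bounded factor when the density is multiplied by a function bounded
above and below. Muckenhoupt's criterion \cite[Section~4.5]{BGL} states that, for
a density proportional to an even function $\varphi$,
\[
 C_P\le4\sup_{r>0}\int_r^\infty\varphi\ud z\int_0^r\frac{\mathrm dz}{\varphi}.
\]
For $r\le1/\varepsilon$, the two integrals are at most $C\varepsilon^{-5/2}$ and
$C$. For $r=t/\varepsilon$ with $t\ge1$, they are at most
$C\varepsilon^{-5/2}t^{1/2}e^{-t^2}$ and
$C+\int_1^te^{\tau^2}\ud\tau\le Ce^{t^2}/t$. So the law of $z$ has
$C_P\le C\varepsilon^{-5/2}$.

\emph{The remaining variables.} Put $s=y$ if $d=2$ and $s=|y|$ if $d=7$. Let
$\nu_z$ be the conditional law of $s$ given $z$. We claim that
\begin{equation}\label{eq:cond}
 C_P(\nu_z)\le C,\qquad\int(\partial_zW)^2\ud\nu_z\le C .
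\end{equation}
For $d=2$, the first bound follows from $W_{yy}\ge2$ by the Bakry--\'Emery
criterion. The second holds because
$|\partial_zW|\le\frac32\rho^{1/2}|y|+y^2$ and $\nu_z$ has density at most
$C\rho^{3/2}e^{-\rho^{3/2}|y|}$. For $d=7$ we have $|\partial_zW|\le1$. The
density of $\nu_z$ is comparable to the log-concave density proportional to
$s^5e^{-|s-\rho|}\mathbf 1_{s>0}$, under which $\EE(s-\rho)^2\le C$. A
log-concave law on the line has $C_P$ at most $12$ times its variance
\cite{Bob99}. This proves \eqref{eq:cond}.

For a smooth function $h(z,s)$ that is bounded together with its gradient, let
$\bar h(z)=\int h\ud\nu_z$. Then
\[
 \bar h'=\int\partial_zh\ud\nu_z-\Cov_{\nu_z}(h,\partial_zW),
\]
so $|\bar h'|^2\le C\int|\nabla h|^2\ud\nu_z$ by \eqref{eq:cond}. From
$\Var h=\EE\Var_{\nu_z}h+\Var\bar h$ we conclude that the law of $(z,s)$ has
$C_P\le C\varepsilon^{-5/2}$. This finishes the case $d=2$.

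For $d=7$ we add the angle as in \cite{Bob03}. The variable $\vartheta=y/|y|$ is
uniform on $S^5$ and independent of $(z,s)$. For $h\in C_c^\infty(\RR^7)$, the
preceding bound gives
$\EE\Var(h\mid\vartheta)\le C\varepsilon^{-5/2}\EE|\nabla h|^2$. The Poincar\'e
inequality on $S^5$ and Cauchy--Schwarz give
\[
 \Var\EE[h\mid\vartheta]\le\tfrac15\,\EE[s^2]\,\EE|\nabla_yh|^2
 \le C\varepsilon^{-2}\,\EE|\nabla h|^2 .
\]
Adding the two bounds and using density completes the proof.
\end{proof}

\begin{prop}\label{prop:high}
For all sufficiently small $\varepsilon$, the potentials \eqref{eq:U2} and
\eqref{eq:U7} satisfy
\[
 \lambda(U,\gamma)\le C\varepsilon^{5/2}\min\{\gamma,\gamma^{-1}\}
 \qquad\text{for all }\gamma>0 .
\]
The same holds for $U(z,y)+|x'|^2/2$, with any number of additional coordinates
$x'$.
\end{prop}

\begin{proof}
By \eqref{eq:marg}, the function $f=\chi(z)$ has $\norm f^2\ge1/2$ and
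$\norm{\nabla_xf}^2\le C\varepsilon^{5/2}$. Lemma~\ref{lem:test}(b) gives the
claim for $\gamma\ge1$. For $\gamma\le1$, by Lemma~\ref{lem:test}(a), it suffices
to find a bounded smooth function $f$, odd in $z$, with
\begin{equation}\label{eq:goal}
 \mc L_af=0,\qquad\norm f^2\ge c,\qquad\norm{\nabla_vf}^2\le C\varepsilon^{5/2}.
\end{equation}
All these properties persist when independent coordinates are added. Fix a smooth
$\theta\colon\RR\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on
$[0,\infty)$.

\emph{Dimension two.} Let $f=\sgn(z)\,\theta(H)$. Since $H\ge1$ on $\{z=0\}$,
the function $f$ vanishes near this set. So it is smooth and $\mc L_af=0$. On the
set
\[
 \{1\le\varepsilon z\le2,\ |y|\le\rho^{-3/2},\ |v|\le1\},
\]
which has $\mu$-measure at least $c$, we have
$H\le9-3\log(1/\varepsilon)\le-1$. Thus $\norm f^2\ge c$.

The gradient $\nabla_vf$ is supported in $\{-1\le H\le0\}$. On this set
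$e^{-H}\le e$ and $|v|^2\le2(-U)_+$, and each of its velocity sections has area
at most $2\pi$. Therefore
\[
 \norm{\nabla_vf}^2\le\frac CZ\iint\bigl(3\log\rho-\rho^{3/2}|y|\bigr)_+\ud y\ud z
 =\frac CZ\int\frac{9\log^2\rho}{\rho^{3/2}}\ud z\le C\varepsilon^{5/2}.
\]

\emph{Dimension seven.} Let $u\in\RR^6$ be the velocity of $y$. The squared
angular momentum $\Omega=|y|^2|u|^2-(y\cdot u)^2$ is conserved, because $U$ is
radial in $y$. Note that $H\ge U\ge W\ge1$. On $\{z=0\}$ we have
$W^2=1+(\jb y-1)^2\ge|y|^2/2$, and hence $\Omega\le|y|^2|u|^2\le4H^3$.
Consequently
\[
 f=\sgn(z)\,\theta(5-\Omega/H^3)
\]
vanishes near $\{z=0\}$, is smooth, and satisfies $\mc L_af=0$.

Let $G=\{\Omega\le6H^3\}$. Outside $G$ we have $|f|=1$. Since
$|\nabla_v\Omega|=2|y|\sqrt\Omega$ and $|\nabla_vH|\le\sqrt{2H}$, we also have
$|\nabla_vf|\le C\jb y\mathbf 1_G$. So \eqref{eq:goal} follows once we show
\begin{equation}\label{eq:G}
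 \int_G\jb y^2\ud\mu\le C\varepsilon^{5/2}.
\end{equation}
For $y\ne0$ we have $\Omega=|y|^2|u^\perp|^2$, where the component $u^\perp$
orthogonal to $y$ is a standard Gaussian in dimension five. Use
$\mathbf 1_G\le(6H^3/\Omega)^{19/8}$ and $H\le U(1+|v|^2)$. As
$|u^\perp|^{-19/4}$ is locally integrable on $\RR^5$, we get
\[
 \int\mathbf 1_G\ud\kappa\le C\,U^8\jb y^{-19/4}
\]
for $|y|\ge1$. For $|y|\le1$ this bound is trivial. Finally
$U^8e^{-U}\le Ce^{-27U/28}\le C\rho^{-27/8}e^{-W/2}$, so
\[
 \int_G\jb y^2\ud\mu
 \le\frac CZ\int\rho^{-27/8}\int_0^\infty s^{9/4}e^{-|s-\rho|/2}\ud s\ud z
 \le\frac CZ\int\rho^{-9/8}\ud z .
\]
This proves \eqref{eq:G}.
\end{proof}

\subsection*{The example on the line}

\begin{prop}\label{prop:well}
For every sufficiently small $m$ there is $U\in\mc U_1(m,1)$ such that, for all
$\gamma>0$,
\begin{equation}\label{eq:well}
 \lambda(U,\gamma)\le(1+o(1))\,\gamma m\log\frac1m,\qquad
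 \lambda(U,\gamma)\le Cm\min\{1,\gamma^{-1}\}.
\end{equation}
Here $o(1)$ tends to zero as $m\to0$, uniformly in $\gamma$.
\end{prop}

\begin{proof}
For large $a$ let $U(x)=-x^2/2+(|x|-a)_+^3$. This function is $C^2$ and
$U''\ge-1$. Put $r=a+\sqrt a$. For $x\ge r$ we have $U''(x)>0$ and
$U'(x)\ge(x-a)^2$, so
\begin{equation}\label{eq:tail}
 \int_x^\infty e^{-U}\le\frac{e^{-U(x)}}{(x-a)^2}.
\end{equation}
Also $U\ge-r^2/2$ on $[0,r]$ and $U\le-a^2/2+a^{3/2}$ on $[a,r]$. It follows that
$\log Z\sim a^2/2$ and $\int_0^re^U\to\sqrt{\pi/2}$ as $a\to\infty$.

For $x>0$, Cauchy--Schwarz gives
$(h(x)-h(0))^2\le\int_0^xe^U\cdot\int_0^\infty h'^2e^{-U}$. Integrate this against
$e^{-U}$, do the same for $x<0$, and use \eqref{eq:tail}. The result is
\[
 C_P(\mu_x)\le\int_0^\infty e^{U(x)}\int_x^\infty e^{-U(y)}\ud y\ud x
 \le T_a:=\frac Z2\int_0^re^U+1 .
\]
The quantity $T_a$ is continuous in $a$ and tends to infinity. For small $m$ we
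can therefore choose $a$ with $T_a=1/m$. Then $U\in\mc U_1(m,1)$ and, as $m\to0$,
\begin{equation}\label{eq:ma}
 m\sim\frac4{\sqrt{2\pi}\,Z},\qquad\log\frac1m\sim\frac{a^2}2 .
\end{equation}

Fix $\delta>0$. By approximating $1-e^E$ on $(-\infty,0)$, choose $L>0$ and a
smooth $\theta\colon\RR\to[0,1]$ such that $\theta'$ is compactly supported in
$(-L,0)$ and
\[
 \theta(-L)=1,\qquad\theta(0)=0,\qquad\int\theta'(E)^2e^{-E}\ud E\le1+\delta .
\]
Since $H\ge0$ on $\{x=0\}$, the function $f=\sgn(x)\,\theta(H)$ is smooth. It has
mean zero and $\mc L_af=0$. Let $b=a+a^{3/4}$. For large $a$ we have $U\ge0$
outside $[-b,b]$, so $\sqrt{2(E-U(x))_+}\le|x|\mathbf 1_{|x|\le b}$ for $E\le0$.
Changing variables from $v$ to $E=H$, we find
\[
 \norm{\partial_vf}^2
 =\frac2{\sqrt{2\pi}\,Z}\int\theta'(E)^2e^{-E}\int\sqrt{2(E-U)_+}\ud x\ud E
 \le\frac{2(1+\delta)b^2}{\sqrt{2\pi}\,Z}.
\]
By \eqref{eq:ma}, the right side is $(1+\delta+o(1))\,m\log(1/m)$. The Gaussian
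bound $\kappa(v^2/2\ge t)\le e^{-t}$ and \eqref{eq:tail} give
\[
 1-\norm f^2\le\mu(H\ge-L)\le\frac1Z\int\min\{e^L,e^{-U}\}\ud x
 \le\frac{2be^L+2}Z\to0 .
\]
Since $\delta$ is arbitrary, Lemma~\ref{lem:test}(a) proves the first bound in
\eqref{eq:well}.

Now take $f=\chi(x)$. Then $\norm f^2\ge1/2$ and
$\int(\chi'+\chi'^2)\ud\mu_x\le Cm$. For $\gamma\ge1$, Lemma~\ref{lem:test}(b)
gives $\lambda(U,\gamma)\le Cm/\gamma$. It remains to prove
$\lambda(U,\gamma)\le Cm$. Multiplying $f$ by cutoff functions of $H/n$ and
letting $n\to\infty$ shows that $f\in D(\mc L)$, with $\mc Lf=v\chi'$. The Markov
semigroup $\mc P_t$ contracts $L^1(\mu)$ and $|f|\le1$, so
\[
 \ip f{\mc P_tf}\ge\norm f^2-t\norm{v\chi'}_{L^1(\mu)}\ge(1-Cmt)\norm f^2 .
\]
Thus $\norm{\mc P_t}\ge1/2$ at $t=c/m$. Put $\lambda=\lambda(U,\gamma)/2$. It is
positive by \eqref{eq:FLL}, and at most $\gamma/4$ by the first bound in
\eqref{eq:well}. Lemma~\ref{lem:pref} gives $\norm{\mc P_t}\le2e^{-\lambda t}$,
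and hence $\lambda\le Cm$.
\end{proof}

\subsection*{Conclusion of the proof}
Suppose first that $K/m$ exceeds a sufficiently large absolute constant. For
$d=1$, rescale to $K=1$ and use Proposition~\ref{prop:well}, noting that
$R_1\asymp m\min\{\gamma\log(1/m),1,\gamma^{-1}\}$. For $d\ge2$, rescale to
$K=K_0$ and choose $\varepsilon$ with $c_0\varepsilon^{5/2}=m$. Take \eqref{eq:U2}
if $d\le6$ and \eqref{eq:U7} if $d\ge7$, and add $|x'|^2/2$ in the remaining
coordinates. The Poincar\'e inequality tensorizes, and the Hessian bounds of
Lemma~\ref{lem:class} are preserved. Since
$R_d\asymp m\min\{\gamma,\gamma^{-1}\}$, Proposition~\ref{prop:high} gives the
claim.

If $K/m$ is bounded by that constant, then $R_d\asymp\min\{\gamma,m/\gamma\}$ and
we take $U=m|x|^2/2$. The span of $x_1$ and $v_1$ is invariant under $\mc L$, with
eigenvalues $-\gamma/2\pm\sqrt{\gamma^2/4-m}$. Hence
$\lambda(U,\gamma)\le\min\{\gamma/2,2m/\gamma\}$. \qed

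\section{Proofs of Theorem~\ref{thm:line} and Corollary~\ref{cor:worst}}

Throughout this section $U\in\mc U_1(m,1)$ and $\int e^{-U}\ud x=1$, until we
undo the scaling at the end. We use the notation \eqref{eq:j}--\eqref{eq:w}.

\subsection*{Two weighted inequalities}
The first inequality plays the part of the Bochner estimate in \cite{FLL}. We
obtain its constant from Stein's equation for the Gaussian \cite{Ste}.

\begin{lemma}\label{lem:stein}
For $j\in C_c^1(\RR)$ and $g=\partial_x^*j$,
\[
 \int|U'|\,j^2\ud\mu_x\le\sqrt{\tfrac2\pi}\,\norm j^2+2\norm j\norm g,\qquad
 \int U'^2j^2\ud\mu_x\le2\norm j^2+4\norm g^2 .
\]
\end{lemma}

\begin{proof}
Let $F\in C^1(\RR)$ be nondecreasing. Integrate the derivative of
$F(U')j^2e^{-U}$ over $\RR$, and use $j'=U'j-g$ and $U''\ge-1$. This gives
\[
 \int\bigl(U'F(U')-F'(U')\bigr)j^2\ud\mu_x\le2\int F(U')\,jg\ud\mu_x .
\]
The choice $F(t)=t$ and Young's inequality give the second bound. For the first,
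let $F$ be the odd function with
\[
 F(t)=1-\sqrt{\tfrac2\pi}\int_0^\infty e^{-ts-s^2/2}\ud s,\qquad t\ge0 .
\]
It vanishes at $0$, is $C^1$ and increasing, and satisfies $|F|\le1$ and
$tF(t)-F'(t)=|t|-\sqrt{2/\pi}$.
\end{proof}

\begin{lemma}\label{lem:weight}
For $j\in C_c^1(\RR)$ and $g=\partial_x^*j$,
\[
 \int wj^2\ud\mu_x\le(1+\delta)\int\bigl(N|U'|+\sqrt{2N}\,U'^2\bigr)j^2\ud\mu_x
 +C_\delta N^3e^N\norm g^2 .
\]
\end{lemma}

\begin{proof}
By Sard's theorem, almost every $E$ is a regular value of $U$. Fix such an $E$
and suppress it from the notation. The set $\{U<E\}$ is a finite union of bounded
open intervals. Each point of $U^{-1}(E)$ is an endpoint of exactly one of them.
For such an interval $(a,b)$, let
\[
 I_a:=\Bigl\{x\in(a,b):\int_a^x\omega<\min\Bigl(N,\int_x^b\omega\Bigr)\Bigr\},
\]
and define $I_b$ symmetrically. Up to finitely many points, the intervals $I_a$
with $a\in U^{-1}(E)$ partition the slice $\{x:(x,E)\in\Gamma\}$. We claim that
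\begin{equation}\label{eq:ramp}
 \int_{I_a}\frac{\omega^2}p\ud x\le N+\sqrt{2N}\,|U'(a)|,\qquad
 \int_{I_a}|x-a|\,\frac{\omega^2}p\ud x\le C_\delta N^2 .
\end{equation}
By reflection it suffices to treat a left endpoint $a$.

The function $\Phi=U'^2-p^2$ on $(a,b)$ has derivative $2U'(U''+1)$. It is
therefore nondecreasing where $U'>0$ and nonincreasing where $U'<0$. If
$U'(x)>p(x)$, a continuity argument shows that $U'>p$ on all of $[x,b)$. Then
$\int_x^b\omega=E-U(x)\le\int_a^x\omega$, so $x\notin I_a$. If $U'(x)<-p(x)$, the
same argument shows that $U'<-p$ on $(a,x]$ and $\Phi(x)\le U'(a)^2$.

It follows that $I':=\{x\in I_a:\omega>p\}$ is empty or an interval with left
endpoint $a$. On $I'$ the potential decreases and $\omega=|U'|\le p+|U'(a)|$. The
substitution $s=E-U(x)$ and \eqref{eq:S0} give
\begin{equation}\label{eq:steep}
 |I'|\le\int_{I'}\frac\omega p\ud x\le\int_0^N\frac{\mathrm ds}{\sqrt{2s}}
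 =\sqrt{2N}.
\end{equation}
On $I_a$ we have $\omega^2/p\le\omega+|U'(a)|(\omega/p)\mathbf 1_{I'}$, and
$\int_{I_a}\omega\le N$. This proves the first bound in \eqref{eq:ramp}.

For the second, $\omega\ge\sqrt{2\delta}$ implies $|I_a|\le N/\sqrt{2\delta}$. So
$I_a\setminus I'$, where $\omega^2/p=\omega$, contributes at most
$N^2/\sqrt{2\delta}$. For $x\in I'$, Taylor's formula at $x$ and $U''\ge-1$ give
\[
 (x-a)\,\omega(x)=(x-a)|U'(x)|\le E-U(x)+\tfrac12(x-a)^2\le2N .
\]
By \eqref{eq:steep}, $I'$ contributes at most $(2N)^{3/2}$. This proves
\eqref{eq:ramp}.

Now put $J=je^{-U}$, so that $J'=-ge^{-U}$. By \eqref{eq:w},
\[
 \int wj^2\ud\mu_x=\int\sum_{a\in U^{-1}(E)}\int_{I_a}e^EJ(x)^2\,
 \frac{\omega^2}p\ud x\ud E .
\]
On $I_a$ we have $e^{-U}\le e^{N-E}$. Applying Cauchy--Schwarz to $J(x)-J(a)$ and
using $U(a)=E$, we obtain for $x\in I_a$
\[
 e^EJ(x)^2\le(1+\delta)\,j(a)^2e^{-U(a)}
 +(1+\delta^{-1})\,e^N|x-a|\int_{I_a}g^2\ud\mu_x .
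\]
Insert this bound and use \eqref{eq:ramp}. For the first term, apply the coarea
formula
\[
 \int\sum_{a\in U^{-1}(E)}h(a)\ud E=\int h\,|U'|\ud x
\]
with $h=(N+\sqrt{2N}|U'|)j^2e^{-U}$. For the second term, \eqref{eq:S0} gives
$\int\sum_a\int_{I_a}g^2\ud\mu_x\ud E\le N\norm g^2$. The lemma follows.
\end{proof}

\subsection*{Estimates for the velocity profile}

\begin{lemma}\label{lem:psi}
Almost everywhere, the functions \eqref{eq:psi} satisfy
\begin{equation}\label{eq:ident}
 \int v\psi\ud\kappa=1,\qquad\mc L_a\psi+U'v\psi=\partial_v^*\zeta,
\end{equation}
and
\begin{equation}\label{eq:prof}
\begin{gathered}
 \int\zeta^2\ud\kappa\le\sqrt{\tfrac\pi2}\,\frac{e^{2\delta}w}{N^2},\qquad
 \int(\partial_v\psi)^2\ud\kappa\le C_\delta(1+w),\\
 \int(1+v^2)\psi^2\ud\kappa\le C_\delta N^2e^N .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The substitution $E=U(x)+v^2/2$ gives
$\int v\psi\ud\kappa=-\int_{U(x)}^\infty\partial_ES\ud E=1$. We have
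$\mc L_aH=0$, $\mc L_ae^{v^2/2}=-U'v\,e^{v^2/2}$, and
$\partial_v^*\zeta=-e^{v^2/2}\partial_v(e^{-v^2/2}\zeta)$. So both sides of the
second identity in \eqref{eq:ident} equal
\[
 -\sqrt{\tfrac\pi2}\,|v|\,e^{v^2/2}(\partial_x\partial_ES)(x,H).
\]
The factor $\sgn(v)$ produces no singular term, since $\psi$ and $\zeta$ vanish
near $v=0$.

The same substitution gives
\begin{align*}
 \int\zeta^2\ud\kappa
 &=\sqrt{\tfrac\pi2}\int_U^\infty\frac{e^{E-U}}{\sqrt{2(E-U)}}\,
   (\partial_xS)^2\ud E,\\
 \int(\partial_v\psi)^2\ud\kappa
 &=\sqrt{\tfrac\pi2}\int_U^\infty e^{E-U}\sqrt{2(E-U)}\,
   (\partial_ES+\partial_E^2S)^2\ud E .
\end{align*}
In the first line, apply Jensen's inequality to
$\partial_xS=(\partial_xS_0)*\eta$, where the convolution is in $E$. For $E>U$
and $\delta\le s\le2\delta$,
\[
 \frac{e^{E+s-U}}{\sqrt{2(E+s-U)}}\le e^{2\delta}\,\frac{e^{E-U}}{p(x,E)} .
\]
Together with \eqref{eq:S0}, this proves the first bound in \eqref{eq:prof}.

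In the second line, $\partial_ES+\partial_E^2S=S_0*(\eta'+\eta'')$. Its square is
at most $C_\delta\int_\delta^{2\delta}S_0(x,E-s)^2\ud s$. The part with
$E-s\le U$ contributes at most $C_\delta$. The rest contributes at most
$C_\delta\int e^{E-U}p\,\mathbf 1_\Gamma\ud E$, which is at most $C_\delta w$
because $p\le\omega^2/p$. The last bound in \eqref{eq:prof} follows from
$|\psi|\le C_\delta e^{v^2/2}\mathbf 1_{v^2/2\le N+1}$.
\end{proof}

\subsection*{Decay of the modified functional}

\begin{prop}\label{prop:decay}
For each $\delta\in(0,1/2]$ there is $m_\delta>0$ with the following property. If
$m\le m_\delta$, $U\in\mc U_1(m,1)$ and
$\delta^{-2}\le N\le(1-\delta)\log(1/m)$, then for all $\gamma>0$ and $t\ge0$,
\[
 \norm{\mc P_t}\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{1/2}
 \exp\Bigl(-\frac{\gamma Nm\,t}{(1+C\delta+C_\delta\gamma N)^2}\Bigr).
\]
\end{prop}

\begin{proof}
We decrease $m_\delta$ finitely many times below. The assumptions give
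$\sqrt N\le\delta N$ and $N^3e^Nm\le m^\delta\log^3(1/m)$. The last quantity
tends to zero with $m$.

The functions $g=-\mc L_{\mathrm o}h$ with $h\in C_c^\infty(\RR)$ are dense in
$L^2_0(\mu_x)$, and for them $j_g=h'\in C_c^\infty(\RR)$. For such $g$,
Lemmas~\ref{lem:stein} and~\ref{lem:weight} and \eqref{eq:j} yield
\[
 \int wj_g^2\ud\mu_x\le(1+C\delta)\sqrt{\tfrac2\pi}\,\frac Nm\,\norm g^2 .
\]
By Fatou's lemma this extends to all $g\in L^2_0(\mu_x)$. Set
$\beta^2:=\sup_x\int(1+v^2)\psi^2\ud\kappa$. Then \eqref{eq:prof} gives
\begin{equation}\label{eq:three}
 \norm{j_g\zeta}\le\frac{1+C\delta}{\sqrt{Nm}}\norm g,\qquad
 \norm{j_g\partial_v\psi}\le C_\delta\sqrt{\frac Nm}\,\norm g,\qquad
 \beta\le\frac\delta{\sqrt{Nm}} .
\end{equation}
We can therefore fix $M=(1+C\delta+C_\delta\gamma N)/\sqrt{Nm}$ so that
\begin{equation}\label{eq:M}
 \beta\norm g+\norm{j_g\zeta}+\gamma\norm{j_g\partial_v\psi}\le M\norm g
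 \qquad\text{for all }g\in L^2_0(\mu_x).
\end{equation}
For small $m_\delta$ we have $M\ge4/\delta$. Since $\psi$ is odd in $v$, the
Gaussian Poincar\'e inequality and \eqref{eq:M} show that
$\norm{\mc B}\le M/\gamma$.

Let $f\in C_c^\infty(\RR^2)\cap L^2_0(\mu)$, and write $X=\norm{\partial_vf}$ and
$Y=\norm{\Pi_vf}$. For $g$ in the dense class above, $j_g'=U'j_g-g$ and
\eqref{eq:ident} give
\[
 \mc L_a(j_g\psi)=-gv\psi+\partial_v^*(j_g\zeta).
\]
Integrating by parts, we obtain
\[
 \ip{j_g\psi}{\mc Lf}=\ip{gv\psi}{f}
 -\ip{j_g\zeta+\gamma j_g\partial_v\psi}{\partial_vf}.
\]
By \eqref{eq:three} both sides are continuous in $g\in L^2_0(\mu_x)$, so we may
take $g=\Pi_vf$. By \eqref{eq:ident}, we then have
$\ip{gv\psi}f=Y^2+\ip{gv\psi}{(1-\Pi_v)f}$. Hence \eqref{eq:gauss} and
\eqref{eq:M} imply
\begin{equation}\label{eq:term1}
 \ip{\mc Bf}{\mc Lf}\ge Y^2-MXY .
\end{equation}

Next, $\Pi_v\mc Lf=-\partial_x^*k$, where $k=\Pi_v(vf)=\Pi_v\partial_vf$. The
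difference $j_{\partial_x^*k}-k$ belongs to $L^2(\mu_x)$ and is annihilated by
$\partial_x^*$. It is thus a multiple of $e^U$, and it vanishes because
$e^U\notin L^2(\mu_x)$. So $\mc B\mc Lf=-k\psi$. Since $\psi$ is odd and
$\norm k\le X$,
\begin{equation}\label{eq:term2}
 |\ip{\mc B\mc Lf}{f}|=|\ip{k\psi}{(1-\Pi_v)f}|\le\beta X^2 .
\end{equation}

By \eqref{eq:term1} and \eqref{eq:term2}, the dissipation of \eqref{eq:lyap}
satisfies
\begin{align*}
 \mc D(f)&:=-\ip{\mc Lf}f+\varepsilon\ip{\mc Bf}{\mc Lf}
 +\varepsilon\ip{\mc B\mc Lf}{f}\\
 &\ge(\gamma-\varepsilon\beta)X^2+\varepsilon Y^2-\varepsilon MXY .
\end{align*}
Choose $\varepsilon=2(1-\delta)\gamma/M^2$. Young's inequality gives
$\varepsilon MXY\le(1-\delta)\gamma X^2+\frac\varepsilon2Y^2$. From $\beta\le M$
and $M\ge4/\delta$ we get $\varepsilon(\beta+\frac12)\le\delta\gamma$ and
$2\varepsilon\norm{\mc B}\le\delta$. Since $\norm f^2\le X^2+Y^2$, it follows that
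\begin{equation}\label{eq:final}
 \mc D(f)\ge\frac\varepsilon2\norm f^2,\qquad
 \frac{1-\delta}2\norm f^2\le\mathsf L(f)\le\frac{1+\delta}2\norm f^2 .
\end{equation}

As $\mc B$ is bounded, $\mc D$ is continuous in the graph norm of $\mc L$.
Mean-zero test functions are dense in $D(\mc L)\cap L^2_0(\mu)$ for this norm:
subtract from any approximating sequence a vanishing multiple of a fixed test
function of mean one. Thus \eqref{eq:final} holds on $D(\mc L)\cap L^2_0(\mu)$.
For $f$ in this space,
\[
 \frac{\mathrm d}{\mathrm dt}\mathsf L(\mc P_tf)=-\mc D(\mc P_tf)
 \le-\frac\varepsilon{1+\delta}\,\mathsf L(\mc P_tf).
\]
Gr\"onwall's inequality and density give the stated prefactor with the rate
$\frac{1-\delta}{1+\delta}\,\gamma/M^2$. The factor $\frac{1-\delta}{1+\delta}$
is absorbed by enlarging $C$ and $C_\delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:line}}
If $K/m$ is bounded by an absolute constant, then so is $\ell_1$, and the claim
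follows from \eqref{eq:FLL}. Otherwise we rescale to $K=1$, and may assume
$m\le\min\{m_{1/2},e^{-8}\}$. Apply Proposition~\ref{prop:decay} with
$\delta=1/2$ and
\[
 N=\max\Bigl\{4,\ \min\Bigl\{\frac1\gamma,\ \frac12\log\frac1m\Bigr\}\Bigr\}.
\]
The prefactor is $\sqrt3$. We have $\gamma N\le1+4\gamma$ and
$(\gamma N)^{-1}\le1+2/(\gamma\log(1/m))$. So the rate is at least
\[
 \frac{c\,m}{\gamma N+(\gamma N)^{-1}}
 \ge\frac{c\,m}{\gamma+1+(\gamma\log(1/m))^{-1}}\ge c\,R_1(m,1,\gamma),
\]
as required. \qed

\subsection*{Proof of Corollary~\ref{cor:worst}}
The upper bound in \eqref{eq:order} is Theorem~\ref{thm:slow}. The lower bound is
Theorem~\ref{thm:line} for $d=1$ and \eqref{eq:FLL} for $d\ge2$.

For \eqref{eq:sharp}, rescale to $K=1$, so that $m\to0$ and
$\gamma\log(1/m)\to0$. Fix $\delta\in(0,1/2]$ and apply
Proposition~\ref{prop:decay} with $N=(1-\delta)\log(1/m)$. Then $\gamma N\to0$,
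and therefore
\[
 \liminf\frac{\lambda_1(m,1,\gamma)}{\gamma m\log(1/m)}
 \ge\frac{1-\delta}{(1+C\delta)^2}.
\]
Letting $\delta\to0$ shows that the lower limit is at least one. By the first
bound in \eqref{eq:well}, the upper limit is at most one. \qed

\end{document}
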